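\documentclass[a4paper,reqno,11pt]{amsart}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\e}{\varepsilon}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\dive}{\operatorname{div}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\Pac}{\mathcal{P}_c^{\mathrm{ac}}(\R^d)}
\newcommand{\Pp}{(\mathcal{P})}
\newcommand{\PL}{(\mathcal{P}_{q,L})}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\schema}[2]{\par\medskip\noindent\fbox{\begin{minipage}{.96\textwidth}
\begin{center}\textsc{#1}\end{center}#2\end{minipage}}\par\medskip}

\newtheorem{Theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
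\numberwithin{equation}{section}

\begin{document}

\title{The price of Lipschitz feedback in mean-field control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study mean-field control problems with linear dynamics, a bounded and compactly supported initial density, and a regular cost that is uniformly convex in the control but possibly non-convex in the state. We ask how much the optimal cost grows when feedbacks are required to be $L$-Lipschitz in space. For dynamics with constant or analytic coefficients, we prove that the loss is $O(L^{-2})$ and that this order is optimal in general. No controllability or smallness is assumed. If $L$ only bounds the time integral of the Lipschitz constant, the loss is exponentially small for fully actuated systems, whereas its worst-case decay is polynomial for time-invariant controllable systems that are underactuated. In an explicit example, whose final cost depends on a second moment, the feedbacks produced by vanishing viscosity fall short of the order $L^{-2}$.
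\end{abstract}

\maketitle

\section{Introduction}
A feedback acting on a whole population is usually required to be Lipschitz with respect to the position. This makes the evolution well posed, and allows one to transfer the control to finitely many agents. The requirement is already present in \cite{FS}, where a bound on the Lipschitz constant is part of the definition of admissible control. It is, however, foreign to the optimization. When two destinations compete, the best strategy may be to cut the population in two, and no Lipschitz field can do this. This article estimates what is lost.

The state of the population is a probability measure $\mu_t$, driven by a feedback $u(t,x)$ through
\begin{equation}\label{e:cont}
\partial_t\mu_t+\dive\big(b(t,x,\mu_t,u)\mu_t\big)=0,\qquad \mu_t|_{t=0}=\mu_0,
\end{equation}
and the cost is
\begin{equation}\label{e:J}
J(\mu,u)=\int_0^T\!\!\int_{\R^d}f(t,x,\mu_t,u)\de\mu_t\de t+\int_{\R^d}g(x,\mu_T)\de\mu_T .
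\end{equation}
In some regimes, Lipschitz regularity is free. Ciampa and Rossi \cite{CR} treat linear dynamics with a convex quadratic cost: they add a viscosity term $\e\Delta\mu_t$ to \eqref{e:cont}, and obtain as $\e\to0$ an optimal control in $L^1((0,T);\Lip)$. Lipschitz optimal controls also exist under the coercivity condition of Bonnet and Rossi \cite{BR}. A vanishing viscosity proof, for control costs that are convex enough in comparison with the horizon and the other data, is given in \cite{CR2}.

Outside these regimes, the available results are of a different kind. Existence among Borel feedbacks and the equivalence of several formulations are established in \cite{FLOS,CLOS}. For a single agent, convergence of smooth feedbacks built from a non-smooth value function is studied in \cite{KV}. Recent rates for vanishing viscosity, such as \cite{CD,CG}, compare the solutions of two different equations, rather than the performances of two feedbacks in the same equation. To our knowledge, no sharp estimate of the loss due to a Lipschitz bound is known. We are thus led to three questions:
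\begin{itemize}
\item How fast does the loss decay as the bound $L$ grows?
\item Does the answer depend on which directions are actuated?
\item Do the viscous optimal controls achieve this decay?
\end{itemize}

We address them for the linear dynamics of \cite{CR}, a bounded initial density with compact support, and regular costs that are uniformly convex in $u$. Our main result (Theorem \ref{t:main}) gives a loss $O(L^{-2})$ for constant or analytic matrices, whatever the actuated directions. For continuous matrices, the same holds up to a logarithmic factor. Theorem \ref{t:low} shows that the exponent is optimal. In the norm $L^1((0,T);\Lip)$ of \cite{CR}, actuation does matter: the decay is exponential if all directions are actuated, and can be only polynomial otherwise. Proposition \ref{p:visc} gives an example in which the third answer is negative.

The exponent $2$ has a simple explanation. Near a cut, an $L$-Lipschitz control is wrong by order one in a layer of width $1/L$, and this layer can be emptied in a time $1/L$. This picture does not yield a proof, because the cuts may form a complicated set and may be almost parallel to the actuated directions. Mass then leaves the layers on many different time scales. We avoid any description of the cuts. Most agents follow their optimal trajectory exactly. Each of the others is attached to a nearby optimal trajectory by a randomized rule, which is renewed $O(\log L)$ times. Randomization makes the choice unambiguous for most of the mass, and a monotonicity inequality keeps apart the agents that choose differently.

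Several tools are borrowed. The reduction to one agent is the usual link between mean-field control and games \cite{LL,BFY}. Lemma \ref{l:abp} is the Alexandrov--Bakelman--Pucci argument \cite{CC}. Lemma \ref{l:reg} is a form of Mather's shortening lemma \cite[Chapter 8]{V}, written in the metric of the controllability Gramian. Random perturbations were used to isolate a minimizer in \cite{MVV}, and to stabilize it in \cite{KaV}; random partitions were used for Lipschitz extension in \cite{LN}.

Section \ref{s:pb} contains the assumptions and the results. In Section \ref{s:mf} we linearize the mean-field problem, and in Section \ref{s:one} we study the resulting problem for one agent. The upper bounds are proved in Section \ref{s:proof} and the lower bounds in Section \ref{s:low}. Section \ref{s:concl} lists some open questions.

\subsection{Notation}
A prime denotes transposition, and $\D_r$ is the closed ball of radius $r$ centered at $0$. The symbol $|\cdot|$ stands for the Euclidean norm, the operator norm or the Lebesgue measure. We write $\|\alpha\|$ for the $L^2$ norm of a function of time, and $\langle u\rangle:=1+|u|$.

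The space $\mathcal P_i(\R^d)$ consists of the probability measures with finite moment of order $i$, and carries the Wasserstein distance $W_i$. The set $\Pac$ consists of those that are absolutely continuous and compactly supported. The barycenter of $\mu$ is $\bar\mu$.

We let $\mathcal U:=L^1((0,T);\Lip(\R^d;\R^m))$ be the set of Borel maps $u$ for which $|u(t,0)|+\Lip(u(t,\cdot))$ is integrable. For $1\le q\le\infty$ we set
\[
[u]_q:=\big\|\Lip(u(t,\cdot))\big\|_{L^q(0,T)},
\]
and we denote by $q^*$ the conjugate exponent of $q$. Positive constants $C,c$ may change from line to line. They depend on the data of the problem and on $q$, but not on $L$ or on the parameters of the construction.

\section{Problem statement}\label{s:pb}
The vector field in \eqref{e:cont} is
\begin{equation}\label{e:b}
b(t,x,\mu,u)=A(t)x+B(t)u+\bar A(t)\bar\mu,
\end{equation}
where $A(t),\bar A(t)\in\R^{d\times d}$ and $B(t)\in\R^{d\times m}$ are continuous on $[0,T]$. The costs $f,g$ are continuous, the measure ranging over $\mathcal P_1(\R^d)$. For some $\lambda,K>0$, they satisfy the following conditions.

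\schema{(H)}{
\begin{itemize}
\item {\bf Running cost:} $f$ is $C^2$ in $(x,u)$, with
\begin{equation}\label{e:H1}
\lambda I\le\nabla^2_{uu}f\le KI,\quad |\nabla^2_{xu}f|\le K,\quad
|\nabla_uf|+|\nabla_xf|+|\nabla^2_{xx}f|\le K\langle u\rangle .
\end{equation}
\item {\bf Dependence on the measure:} there is a continuous function $f_\mu(t,x,\mu,u,y)$, of class $C^2$ in $y$ and zero at $y=0$, such that $|\nabla_yf_\mu|+|\nabla_y^2f_\mu|\le K\langle u\rangle$ and
\begin{multline*}
\Big|f(t,\tilde x,\tilde\mu,u)-f(t,x,\mu,u)-\nabla_xf\cdot(\tilde x-x)-\int f_\mu\de(\tilde\mu-\mu)(y)\Big|\\
\le K\langle u\rangle\big(|\tilde x-x|+W_1(\mu,\tilde\mu)\big)^2 .
\end{multline*}
The derivatives are evaluated at $(t,x,\mu,u)$.
\item {\bf Final cost:} $g$ satisfies the same conditions in $(x,\mu)$, with $\langle u\rangle$ replaced by $1$.
\end{itemize}}

No convexity in $x$ or $\mu$ is required, and $T$ is arbitrary. We compare two problems.

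\schema{Problem $\Pp$}{
Given $\mu_0\in\Pac$, minimize $J(\mu,u)$ over the pairs such that $u$ is Borel, $\int_0^T\!\int|u|^2\de\mu_t\de t<\infty$, and $\mu\in C([0,T];\mathcal P_2(\R^d))$ is a weak solution of \eqref{e:cont}, \eqref{e:b}. The infimum is denoted by $V$.}

\schema{Problem $\PL$}{
Add to $\Pp$ the constraints $u\in\mathcal U$ and $[u]_q\le L$. The infimum is denoted by $V_{q,L}$.}

The price of Lipschitz feedback is the gap
\[
\G_q(L):=V_{q,L}-V\ge0 .
\]
For constant matrices, we say that $(A,B)$ has \emph{Kalman index} $k$ if $k$ is the least integer such that $[B,AB,\dots,A^kB]$ has rank $d$.

\begin{Theorem}\label{t:main}
Assume {\rm(H)} and $\mu_0\in\Pac$. Then $\G_q(L)\to0$ as $L\to\infty$, for every $q$. If the density of $\mu_0$ is bounded, the following estimates hold for all $L\ge2$.
\begin{itemize}
\item[$(i)$] Suppose that $A,B$ are real-analytic on $[0,T]$ and $2<q\le\infty$, or that $B(t)$ is onto for all $t$ and $1<q\le\infty$. Then
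\[
\G_q(L)\le CL^{-2q^*}.\qquad\text{In particular,}\quad \G_\infty(L)\le CL^{-2}.
\]
\item[$(ii)$] For all continuous $A,B$ and $2\le q\le\infty$, one has $\G_q(L)\le CL^{-2q^*}(\log L)^{10}$.
\item[$(iii)$] If $B(t)$ is onto for all $t$, then $\G_1(L)\le Ce^{-cL}$.
\item[$(iv)$] If $A,B$ are constant with Kalman index $k\ge1$, then $\G_1(L)\le CL^{-4-2/k}$.
\end{itemize}
\end{Theorem}

Lower bounds hold already \emph{without interaction}, that is, when $\bar A=0$ and $f,g$ do not depend on $\mu$. In this case almost every initial point $x$ has a unique optimal control, which is continuous in time (see Section \ref{s:one}). Let $\hat u_0(x)$ be its initial value.

\begin{definition}\label{d:tear}
The optimal control \emph{tears} $\mu_0$ if there are an open set $O$ on which the density of $\mu_0$ has a positive lower bound, a unit vector $e$ and $c_0>0$ such that, for all small $h>0$,
\[
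\big|\{x\in O:\ x+he\in O,\ |\hat u_0(x+he)-\hat u_0(x)|\ge c_0\}\big|\ge c_0h .
\]
\end{definition}
This happens, for instance, if $\hat u_0$ jumps across a piece of hypersurface in $O$.

\begin{Theorem}\label{t:low}
Consider problems without interaction that satisfy {\rm(H)}, and let $L\ge2$.
\begin{itemize}
\item[$(i)$] If the optimal control tears $\mu_0\in\Pac$, then $\G_q(L)\ge cL^{-2q^*}$ for $1<q\le\infty$, and $\G_1(L)\ge ce^{-CL}$. Whenever $B(0)\ne0$, this occurs for some smooth costs, with $\mu_0$ uniform on a ball.
\item[$(ii)$] If $A,B$ are constant with Kalman index $k\ge1$, then $\G_1(L)\ge cL^{-6-2/k}$ for some smooth costs, with $\mu_0$ uniform on a ball.
\end{itemize}
\end{Theorem}

Hence the powers of $L$ in Theorem \ref{t:main}$(i)$--$(ii)$ and the exponential order in $(iii)$ are optimal. In case $(iv)$ the worst decay is polynomial, but we do not determine its exponent.

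\begin{remark}\label{r:nonlocal}
Theorem \ref{t:main} covers nonlinear non-local forces in the range of $B$. Let $F[\mu](x)=\int H(x,y)\de\mu(y)$ with $H\in C^2_b$, and consider the field $Ax+\bar A\bar\mu+B(u+F[\mu])$ with control cost $\frac12|u|^2$. Taking $u+F[\mu]$ as the new control gives the dynamics \eqref{e:b} and the control cost $\frac12|u-F[\mu](x)|^2$, which satisfies {\rm(H)}. This changes $[u]_q$ by at most a constant. First-order and second-order interaction models with such kernels are therefore included.
\end{remark}

Finally, let $(\mathcal P_\e)$ be $\Pp$ with $\e\Delta\mu_t$ on the right-hand side of \eqref{e:cont}. Its optimal feedbacks can be inserted in the deterministic dynamics. In the next example the final cost is smooth but involves a second moment, so it does not satisfy the growth conditions of (H).

\begin{proposition}\label{p:visc}
For every $\varsigma>1$ there is a problem with $d=2$, $A=\bar A=0$, $B=I$, $f=\frac12|u|^2$ and $\mu_0$ uniform on a square, for which $\G_\infty(L)\le CL^{-2}$ and the following holds. For small $\e$, problem $(\mathcal P_\e)$ has optimal feedbacks. Each such feedback $\hat u^\e$ is Lipschitz, and the corresponding solution $\mu$ of \eqref{e:cont} satisfies
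\[
[\hat u^\e]_\infty\ge c/\e,\qquad J(\mu,\hat u^\e)-V\ge c\,[\hat u^\e]_\infty^{-\varsigma}.
\]
\end{proposition}

\section{Mean-field equations}\label{s:mf}
Here we describe the population by the open-loop controls of its agents, and we linearize the cost around an optimum. Assumption (H) is in force.

\subsection{Plans}
Let $\dot\Phi_t=A(t)\Phi_t$, $\Phi_0=I$, and $B_t:=\Phi_t^{-1}B(t)$. A \emph{plan} is a probability measure $\pi$ on the pairs $(x,\alpha)\in\R^d\times L^2((0,T);\R^m)$, with first marginal $\mu_0$ and $\int\|\alpha\|^2\de\pi<\infty$. We set
\[
z_t:=x+\int_0^tB_s\alpha_s\de s,\qquad X^\pi_t:=\Phi_tz_t+c^\pi_t,
\]
where
\begin{equation}\label{e:c}
\dot c^\pi_t=(A+\bar A)c^\pi_t+\bar A\Phi_t\int z_t\de\pi,\qquad c^\pi_0=0 .
\end{equation}
If $\mu^\pi_t$ is the law of $X_t^\pi$, then $\dot X^\pi_t=b(t,X^\pi_t,\mu^\pi_t,\alpha_t)$. The cost of the plan is
\[
J(\pi):=\int\Big(\int_0^Tf(t,X^\pi_t,\mu^\pi_t,\alpha_t)\de t+g(X^\pi_T,\mu^\pi_T)\Big)\de\pi .
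\]

By the superposition principle \cite[Theorem 8.2.1]{AGS}, a solution of a continuity equation with square-integrable velocity is the family of time marginals of a probability measure on the integral curves. Hence every pair admissible for $\Pp$ comes from a plan with the same cost, and $V\ge\inf_\pi J(\pi)$.

Conversely, let $\tilde u$ be Borel, with $|\tilde u(t,0)|+\Lip(\tilde u(t,\cdot))$ bounded. Let $Z_t(x)$ be the flow of $\dot z=B_t\tilde u(t,z)$, and let $\pi$ assign to $x$ the control $\tilde u(t,Z_t(x))$. Then $\mu^\pi$ and
\begin{equation}\label{e:frame}
u(t,x):=\tilde u\big(t,\Phi_t^{-1}(x-c^\pi_t)\big)
\end{equation}
form an admissible pair of cost $J(\pi)$, and $[u]_q\le C[\tilde u]_q$.

\begin{lemma}
There is a plan $\hat\pi$ that minimizes $J$.
\end{lemma}
\begin{proof}
Applying (H) along a finely subdivided segment, we see that $f$ is $K\langle u\rangle$-Lipschitz and $g$ is $K$-Lipschitz in $(x,\mu)$. With uniform convexity, this gives $J(\pi)\ge c\int\|\alpha\|^2\de\pi-C$.

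Identify $\alpha$ with its primitive in $C([0,T];\R^m)$. A minimizing sequence $\pi_n$ is then tight, and along a subsequence it converges to a plan $\hat\pi$. The bound on second moments gives $c^{\pi_n}_t\to c^{\hat\pi}_t$ and $W_1(\mu^{\pi_n}_t,\mu^{\hat\pi}_t)\to0$, boundedly in $t$. We may thus replace $c^{\pi_n},\mu^{\pi_n}$ by their limits in $J(\pi_n)$, with an error that tends to zero. The resulting integrand is a fixed functional of $(x,\alpha)$. It is bounded below, and it is lower semicontinuous by coercivity and convexity in the control. So $J(\hat\pi)\le\liminf J(\pi_n)$.
\end{proof}

\subsection{Linearization with respect to the measure}
Given functions $\ell(t,z,u)$ and $\gamma(z)$, consider one agent with dynamics $\dot z=B_t\alpha$ and cost
\[
\Cc(x,\alpha):=\A_0^T(z,\alpha)+\gamma(z_T),\qquad \A_s^t(z,\alpha):=\int_s^t\ell(r,z_r,\alpha_r)\de r .
\]
Let $v(t,z)$ be the infimum of $\A_t^T+\gamma$ over trajectories starting from $(t,z)$. An \emph{extremal} is a solution $(z,\alpha,p)$ of
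\begin{equation}\label{e:ext}
\dot z=B_t\alpha,\qquad \dot p=-\nabla_z\ell(t,z,\alpha),\qquad \nabla_u\ell(t,z,\alpha)=-B_t'p .
\end{equation}

\begin{lemma}\label{l:lin}
There are $\ell,\gamma$ with the following properties.
\begin{itemize}
\item[$(a)$] For every plan $\pi$, setting $N(\pi):=\int(1+\|\alpha\|)\de|\pi-\hat\pi|$, one has
\[
\Big|J(\pi)-J(\hat\pi)-\int\Cc\de(\pi-\hat\pi)\Big|\le CN(\pi)^2 .
\]
\item[$(b)$] One has $\Cc(x,\alpha)=v(0,x)$ for $\hat\pi$-almost every $(x,\alpha)$, and $\|\alpha\|^2\le C(1+\Cc(x,\alpha)-v(0,x))$ for every $(x,\alpha)$.
\item[$(c)$] Optimal trajectories exist from every $(t,z)$. They are extremals with $p_T=\nabla\gamma(z_T)$, and satisfy $|\alpha|+|p|\le R_0$ for a fixed $R_0$.
\item[$(d)$] The function $\ell$ is measurable in $t$ and satisfies \eqref{e:H1} in $(z,u)$, with a larger $K$. Moreover, $\nabla_u\ell$ is continuous, and $\nabla\gamma,\nabla^2\gamma$ are bounded.
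\end{itemize}
\end{lemma}
\begin{proof}
A hat denotes the objects associated with $\hat\pi$. Put
\[
k_t:=\int\langle\alpha_t\rangle\de\hat\pi,\qquad F_t(y):=\int f_\mu(t,\hat X_t,\hat\mu_t,\alpha_t,y)\de\hat\pi .
\]
Then $k\in L^2(0,T)$ and $|\nabla F_t|+|\nabla^2F_t|\le Kk_t$. Let $N=N(\pi)$ and $e_t:=c^\pi_t-\hat c_t$, so that $X^\pi_t=\hat X_t+e_t$. Since $|z_t|\le C(1+\|\alpha\|)$ for $x\in\operatorname{supp}\mu_0$, we have $|e_t|+W_1(\mu^\pi_t,\hat\mu_t)\le CN$.

Set $D_t:=f(t,X^\pi_t,\mu^\pi_t,\alpha_t)-f(t,\hat X_t,\hat\mu_t,\alpha_t)$. The running costs of $\pi$ and $\hat\pi$ at time $t$ differ by
\[
\int f(t,\hat X_t,\hat\mu_t,\alpha_t)\de(\pi-\hat\pi)+\int D_t\de(\pi-\hat\pi)+\int D_t\de\hat\pi .
\]
Since $|D_t|\le C\langle\alpha_t\rangle N$, the time integral of the second term is $O(N^2)$. By (H) and Taylor's formula for $F_t$, the third term equals
\[
\int F_t(\hat X_t)\de(\pi-\hat\pi)+e_t\cdot\int\big(\nabla_xf+\nabla F_t(\hat X_t)\big)\de\hat\pi+O(k_tN^2).
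\]
The final cost is expanded in the same way, with $G(y):=\int g_\mu(\hat X_T,\hat\mu_T,y)\de\hat\pi$. By \eqref{e:c}, all the terms linear in $e$ add up to $\int_0^T\zeta_t\cdot\int z_t\de(\pi-\hat\pi)\de t$, for a bounded $\zeta$ independent of $\pi$. This proves $(a)$ with
\begin{align*}
\ell(t,z,u)&:=f(t,\Phi_tz+\hat c_t,\hat\mu_t,u)+F_t(\Phi_tz+\hat c_t)+\zeta_t\cdot z,\\
\gamma(z)&:=g(\Phi_Tz+\hat c_T,\hat\mu_T)+G(\Phi_Tz+\hat c_T).
\end{align*}

Fix a control $\alpha^0$. Let $\pi$ be obtained from $\hat\pi$ by replacing $\alpha$ with $\alpha^0$ wherever this lowers $\Cc$. Applying $(a)$ to $\hat\pi+\theta(\pi-\hat\pi)$ and letting $\theta\downarrow0$ shows that the replacement occurs on a $\hat\pi$-null set. Letting $\alpha^0$ range over a countable dense subset of $L^2$ gives the first part of $(b)$.

We have $\ell(t,z,u)\ge\ell(t,z,0)-K|u|+\frac\lambda2|u|^2$ and $|\nabla_z\ell|\le C(k_t+|u|)$. Hence, from any starting point, the cost of $\alpha$ exceeds that of the zero control by at least $c\|\alpha\|^2-C$. This gives the second part of $(b)$. By the direct method, it also gives optimal controls, all with $\|\alpha\|\le C$. Their Euler--Lagrange equations are \eqref{e:ext} with $p_T=\nabla\gamma(z_T)$. The second equation bounds $p$, and then the third bounds $\alpha$. This is $(c)$. By $(b)$ and $(c)$, $k$ is bounded, and $(d)$ follows.
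\end{proof}

Without interaction, $\Cc$ is the actual cost of an agent and $J(\pi)=\int\Cc\de\pi$.

\section{The problem for one agent}\label{s:one}
The aim of this section is to select a large family of optimal trajectories along which the optimal feedback is Lipschitz.

\subsection{Extremals}
The last equation in \eqref{e:ext} determines $\alpha$ as a continuous function of $(t,z,B_t'p)$, globally Lipschitz in the last two arguments. An extremal is therefore determined by the value of $(z,p)$ at one time.

Let $(z,\alpha,p)$ be an extremal on $[s,t]$ with $|\alpha|\le R_0$, and let $(z+y,\alpha+w)$ be any trajectory, so that $\dot y=B_rw$. Since $\frac{\mathrm d}{\mathrm dr}(p\cdot y)=-\nabla_z\ell\cdot y-\nabla_u\ell\cdot w$, the quantity
\[
\mathcal E:=\A_s^t(z+y,\alpha+w)-\A_s^t(z,\alpha)+p_t\cdot y_t-p_s\cdot y_s
\]
is the integral of the first-order Taylor remainder of $\ell$. Expanding first in $y$ and then in $w$, we obtain
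\begin{equation}\label{e:E}
\frac\lambda4\int_s^t|w|^2-C\int_s^t|y|^2\ \le\ \mathcal E\ \le\ C\int_s^t\big(|w|^2+|y|^2\big).
\end{equation}
For an optimal extremal, the choice $w=0$ on $[t,T]$ gives
\begin{equation}\label{e:sc}
v(t,z_t+y)\le v(t,z_t)+p_t\cdot y+C|y|^2\qquad\text{for all }y\in\R^d.
\end{equation}
Thus $v(t,\cdot)$ is semiconcave and Lipschitz, uniformly in $t$. Where $v(0,\cdot)$ is differentiable, $p_0$ is its gradient and the optimal trajectory is unique.

\subsection{Regular optimal trajectories}
We call $x$ a \emph{contact point of opening $H>0$} of a function $\varphi$ if, for some $p$,
\[
\varphi(y)\ge\varphi(x)+p\cdot(y-x)-H|y-x|^2\qquad\text{for all }y\in\R^d .
\]

\begin{lemma}\label{l:abp}
Let $\varphi:\R^d\to\R$ be $H_1$-Lipschitz, with $\varphi-H_2|\cdot|^2$ concave for some $H_2\ge0$. The set $E$ of its contact points of opening $H$ is closed, and $\varphi$ is differentiable at each of them. Every point is within distance $H_1/H$ of $E$, and
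\[
|\D_r\setminus E|\le d\,|\D_r|\,\frac{H_2+H_1/r}{H}.
\]
\end{lemma}
\begin{proof}
By semiconcavity, $p=\nabla\varphi(x)$ at a contact point. So $|p|\le H_1$, and $E$ is closed. Let $F:=\varphi/(2H)+|\cdot|^2/2$ and $\theta:=1+H_2/H$. For $x\in E$ and all $y$,
\[
0\le F(y)-F(x)-\nabla F(x)\cdot(y-x)\le\tfrac\theta2|y-x|^2 .
\]
Let $x,\tilde x\in E$ and $n:=\nabla F(\tilde x)-\nabla F(x)$. At $y=x+n/\theta$, compare the lower bound from $\tilde x$ with the upper bound from $x$. Adding the symmetric inequality gives $|n|^2\le\theta\,n\cdot(\tilde x-x)$. Thus $\nabla F$ is $\theta$-Lipschitz on $E$.

For any $y$, a minimum point $x$ of $\varphi+H|\cdot-y|^2$ belongs to $E$. It satisfies $\nabla F(x)=y$, whence $|x-y|\le H_1/H$. For $r>H_1/H$ we deduce $|\D_{r-H_1/H}|\le\theta^d|E\cap\D_r|$, which implies the last estimate. For smaller $r$ that estimate is trivial.
\end{proof}

Let $\operatorname{supp}\mu_0\subset\D_R$, and let $\eta>0$ be small. Denote by $S$ the compact set of contact points of opening $1/\eta$ of $v(0,\cdot)$ in $\D_{R+1}$. By Lemma \ref{l:abp},
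\begin{equation}\label{e:S}
|\D_R\setminus S|\le C\eta,\qquad \operatorname{dist}(x,S)\le C\eta\quad\text{for }x\in\D_R .
\end{equation}
From each $a\in S$ starts a unique optimal extremal $(z^a,\alpha^a,p^a)$, which depends continuously on $a$. We call these trajectories \emph{regular}, and we set
\[
\Pi^a(t,z):=v(t,z^a_t)+p^a_t\cdot(z-z^a_t).
\]
Around a regular trajectory, the quantity in \eqref{e:E} can be written as
\begin{equation}\label{e:EPi}
\mathcal E=\A_s^t(\tilde z,\tilde\alpha)+\Pi^a(t,\tilde z_t)-\Pi^a(s,\tilde z_s),\qquad (\tilde z,\tilde\alpha)=(z^a+y,\alpha^a+w).
\end{equation}

Distances will be measured with a regularized Gramian:
\begin{gather*}
\Gamma_t:=\int_0^tB_sB_s'\de s,\qquad M_t:=\eta I+\Gamma_t,\qquad \beta_t^2:=1+\operatorname{tr}(B_t'M_t^{-1}B_t),\\
|y|_t:=|M_t^{-1/2}y|,\qquad |p|^*_t:=|M_t^{1/2}p| .
\end{gather*}
The norm $|\cdot|_t$ is non-increasing in $t$, and
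\begin{equation}\label{e:norms}
|y|\le C|y|_t,\qquad |p|_t^*\le C|p|,\qquad |B_tw|_t\le\beta_t|w|,\qquad |B_t'p|\le\beta_t|p|^*_t .
\end{equation}
Moreover $\dot M_t\le\beta_t^2M_t$, and
\begin{equation}\label{e:beta}
\beta_t\le C\eta^{-1/2},\qquad \int_0^T\beta_t^2\de t=T+\log\det(M_T/\eta)\le C\log(1/\eta).
\end{equation}

\begin{lemma}\label{l:reg}
There is $C_1\ge1$, independent of $\eta$, such that for all $a,\tilde a\in S$, $t\in[0,T]$ and $z\in\R^d$,
\[
|v(t,z)-\Pi^a(t,z)|\le C_1|z-z^a_t|_t^2,\qquad |p^a_t-p^{\tilde a}_t|^*_t\le C|z^a_t-z^{\tilde a}_t|_t .
\]
\end{lemma}
\begin{proof}
The upper bound on $v-\Pi^a$ is \eqref{e:sc}. For the lower bound, let $\zeta:=M_t^{-1}(z-z^a_t)$, and perturb the regular trajectory on $[0,t]$ by $y_s=M_s\zeta$ and $w_s=B_s'\zeta$. The new trajectory joins $a+\eta\zeta$ to $z$, and $\mathcal E\le C\zeta'M_t\zeta$. By dynamic programming, \eqref{e:EPi} and the definition of $S$,
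\[
v(t,z)-\Pi^a(t,z)\ge(v-\Pi^a)(0,a+\eta\zeta)-\mathcal E\ge-\eta|\zeta|^2-\mathcal E\ge-C|z-z^a_t|^2_t .
\]
Now take $r>|z^a_t-z^{\tilde a}_t|_t$. By the first estimate, the affine function $(\Pi^a-\Pi^{\tilde a})(t,\cdot)$ is bounded by $5C_1r^2$ on the ball $\{|z-z^a_t|_t\le r\}$. Its slope has therefore dual norm at most $5C_1r$.
\end{proof}

\section{Proof of the main result}\label{s:proof}
It remains to steer the agents that start outside $S$. Their mass is $O(\eta)$ if the density is bounded, and we must show that on average they lose only $O(\eta)$.

We first modify $\ell$ for large controls. Let $0\le\chi\le1$ be smooth, compactly supported and equal to $1$ on $\D_{R_0+2}$. Let $\vartheta\ge0$ be smooth and convex, with bounded Hessian, zero on $\D_{R_0+1}$, and such that $\nabla^2\vartheta\ge I$ and $\vartheta(u)\ge|u|^2$ outside $\D_{R_0+2}$. For a large constant $K_0$, the function
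\[
\chi(u)\ell(t,z,u)+(1-\chi(u))\ell(t,z,0)+K_0\vartheta(u)
\]
is $\lambda$-convex in $u$ and has bounded second derivatives in $(z,u)$. It is at least $\ell$, with equality for $|u|\le R_0+1$. Replacing $\ell$ by this function can only increase costs, and changes neither $v$ nor the optimal extremals. In this section $\A$ and extremals refer to the modified $\ell$. System \eqref{e:ext} is then globally Lipschitz, and \eqref{e:E} holds around every extremal.

\subsection{Preliminary lemma}
Set $\Lambda:=4C_1$ and
\begin{gather*}
\rho_t(z):=\min_{a\in S}|z-z^a_t|_t,\\
\Psi^a(t,z):=\Pi^a(t,z)+\Lambda|z-z^a_t|_t^2,\qquad \Psi:=\min_{a\in S}\Psi^a .
\end{gather*}
By Lemma \ref{l:reg},
\begin{equation}\label{e:Psi}
3C_1\rho_t(z)^2\le\Psi(t,z)-v(t,z)\le5C_1\rho_t(z)^2 .
\end{equation}
The next lemma is the core of the construction. On an interval where $M_t$ varies little, a Lipschitz feedback makes the running cost plus $\Psi$ almost non-increasing on average. The error is small relative to $\Psi-v$.

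\begin{lemma}\label{l:step}
There is $\kappa\in(0,1]$, independent of $\eta$, with the following property. Let $0\le s<t\le T$ satisfy $\int_s^t\beta_r^2\de r\le\kappa$, let $0<\delta\le\frac14$, and let $\nu$ be a compactly supported probability measure. Then there is a Borel feedback $\tilde u$ on $[s,t]\times\R^d$ such that
\begin{equation}\label{e:lip}
\tilde u(r,z^a_r)=\alpha^a_r\quad\text{for }a\in S,\qquad \Lip(\tilde u(r,\cdot))\le C\delta^{-2}\beta_r|M_r^{-1/2}| ,
\end{equation}
and whose trajectories $\dot Z_r=B_r\tilde u(r,Z_r)$, $Z_s=z$, satisfy
\begin{equation}\label{e:step}
\int\big[\A_s^t(Z,\tilde u)+\Psi(t,Z_t)-\Psi(s,z)\big]\de\nu(z)\le C(\delta+t-s)\int(\Psi-v)(s,z)\de\nu(z).
\end{equation}
\end{lemma}
\begin{proof}
The constants in this proof do not depend on $\kappa$, which will be reduced finitely many times. On $[s,t]$ we have $M_s\le M_r\le4M_s$. So \eqref{e:norms} holds at time $r$ with the norms of time $s$, up to a factor $2$. In particular,
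\begin{equation}\label{e:short}
\dot y=B_rw\quad\Longrightarrow\quad |y_{r_2}-y_{r_1}|_s^2\le4\kappa\int_{r_1}^{r_2}|w|^2\qquad(s\le r_1\le r_2\le t).
\end{equation}

\medskip\noindent{\it Step 1. Random choice of a target.}
For $a\in S$ and $\xi,z\in\R^d$, put
\[
Y_a:=M_s^{-1/2}(z-z^a_s),\qquad\Theta(Y):=|Y|Y,\qquad \Psi^a_\xi(z):=\Psi^a(s,z)+\delta\Lambda\,\xi\cdot\Theta(Y_a).
\]
For $|\xi|\le1$, Lemma \ref{l:reg} gives
\begin{equation}\label{e:26}
2C_1|Y_a|^2\le\Psi^a_\xi(z)-v(s,z)\le6C_1|Y_a|^2 .
\end{equation}
We say that $z$ is \emph{decided} for $\xi\in\D_1$, with \emph{target} $a\in S$, if
\begin{equation}\label{e:dec}
\Psi^{\tilde a}_\xi(z)\ge\Psi^a_\xi(z)+\delta^2|z^a_s-z^{\tilde a}_s|_s^2\qquad\text{for all }\tilde a\in S .
\end{equation}
The target is unique by Lemma \ref{l:reg}. By \eqref{e:26}, it satisfies $|Y_a|\le2\rho_s(z)$, and each point $z^a_s$ is decided with target $a$ for every $\xi\in\D_1$. We claim that, for every $z$,
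\begin{equation}\label{e:prob}
|\{\xi\in\D_1:\ z\text{ is not decided}\}|\le C\delta .
\end{equation}

We may assume $\rho:=\rho_s(z)>0$. Let $S_z:=\{a\in S:|Y_a|\le3\rho\}$. The function $\varphi(\xi):=\min_{a\in S_z}\Psi^a_\xi(z)$ is concave and $9\delta\Lambda\rho^2$-Lipschitz on $\R^d$. By Lemma \ref{l:abp}, every $\xi\in\D_1$ outside a set of measure $C\delta$ is a contact point of $\varphi$ of opening $\rho^2$. Fix such a $\xi$ and a minimizer $a\in S_z$, so that $\nabla\varphi(\xi)=\delta\Lambda\Theta(Y_a)$. For $\tilde a\in S_z$ and all $\zeta\in\R^d$,
\[
\Psi^{\tilde a}_{\xi+\zeta}(z)\ge\varphi(\xi+\zeta)\ge\Psi^a_{\xi+\zeta}(z)-\rho^2|\zeta|^2 .
\]
We optimize in $\zeta$ and use the elementary inequality
\[
(\Theta(Y)-\Theta(\tilde Y))\cdot(Y-\tilde Y)\ge\tfrac12(|Y|+|\tilde Y|)|Y-\tilde Y|^2 .
\]
Since $|Y_a|,|Y_{\tilde a}|\ge\rho$, this yields
\[
\Psi^{\tilde a}_\xi(z)-\Psi^a_\xi(z)\ge\frac{\delta^2\Lambda^2}{4\rho^2}|\Theta(Y_a)-\Theta(Y_{\tilde a})|^2\ge\delta^2|Y_a-Y_{\tilde a}|^2 .
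\]
For $\tilde a\notin S_z$, \eqref{e:26} bounds the same difference from below by
\[
2C_1|Y_{\tilde a}|^2-6C_1\rho^2\ge|Y_{\tilde a}|^2\ge\tfrac14|Y_a-Y_{\tilde a}|^2 .
\]
Thus \eqref{e:dec} holds, and \eqref{e:prob} is proved.

The set of decided pairs $(z,\xi)$ is closed. By Fubini's theorem we can fix $\xi\in\D_1$ such that
\begin{equation}\label{e:xi}
\int_{\{z\text{ not decided}\}}\rho_s^2\de\nu\le C\delta\int\rho_s^2\de\nu .
\end{equation}

\medskip\noindent{\it Step 2. Motion of the decided points.}
To a decided point $z$ with target $a$ we associate the extremal $(Z,U,P)$ on $[s,t]$ given by
\[
Z_s=z,\qquad P_s=\nabla\Psi^a_\xi(z).
\]
For $z=z^a_s$ this is the regular trajectory itself. The derivative of $\Theta$ is Lipschitz, so Lemma \ref{l:reg} gives, for all $a,\tilde a,z,\tilde z$,
\begin{equation}\label{e:grad}
|\nabla\Psi^a_\xi(z)-\nabla\Psi^{\tilde a}_\xi(\tilde z)|^*_s\le C\big(|z-\tilde z|_s+|z^a_s-z^{\tilde a}_s|_s\big).
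\end{equation}

Let $z,\tilde z$ be decided, with targets $a,\tilde a$, and write
\[
(y,w,\zeta):=(\tilde Z-Z,\tilde U-U,\tilde P-P),\quad D:=|y_s|_s+|\zeta_s|^*_s,\quad \Delta:=|z^a_s-z^{\tilde a}_s|_s .
\]
From \eqref{e:ext} we have
\[
|w_r|\le C\beta_r(|y_r|_s+|\zeta_r|^*_s),\qquad |\dot y_r|_s\le2\beta_r|w_r|,\qquad |\dot\zeta_r|^*_s\le C(|y_r|_s+|w_r|).
\]
Gronwall's lemma and \eqref{e:grad} then give
\begin{equation}\label{e:stab}
|y_r|_s+|\zeta_r|^*_s\le CD,\qquad |w_r|\le C\beta_rD,\qquad D\le C(|y_s|_s+\Delta).
\end{equation}

Consider the special case $\tilde z=z^{\tilde a}_s$. Then $\Delta\le2\rho_s(z)+|y_s|_s\le3|y_s|_s$, so $D\le C|y_s|_s$. For small $\kappa$ we get $|y_r-y_s|_s\le C\kappa D\le\frac12|y_s|_s$. Consequently, for every decided $z$ and every $\tilde a\in S$,
\begin{equation}\label{e:cone}
|Z_r-z^{\tilde a}_r|_s\le2|z-z^{\tilde a}_s|_s,\qquad |U_r-\alpha^{\tilde a}_r|\le C_2\beta_r|Z_r-z^{\tilde a}_r|_s .
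\end{equation}

\medskip\noindent{\it Step 3. Decided points do not collide.}
We return to a general decided pair. By \eqref{e:dec} at both points, and by Taylor's formula with \eqref{e:grad},
\[
\delta^2\Delta^2\le\big[\Psi^a_\xi(\tilde z)-\Psi^a_\xi(z)\big]+\big[\Psi^{\tilde a}_\xi(z)-\Psi^{\tilde a}_\xi(\tilde z)\big]\le-\zeta_s\cdot y_s+C|y_s|_s^2 .
\]
Fix $r\in[s,t]$ and let $Q:=\int_s^r|w|^2$. Apply the lower bound in \eqref{e:E} on $[s,r]$ around each of the two extremals, and add. The actions cancel, leaving
\[
\frac\lambda2Q-C\int_s^r|y|^2\le\zeta_s\cdot y_s-\zeta_r\cdot y_r .
\]
We add the last two displays, and use $\sup_{[s,r]}|y|_s^2\le2|y_r|_s^2+8\kappa Q$, which follows from \eqref{e:short}. For small $\kappa$, and by \eqref{e:stab},
\[
\delta^2\Delta^2+\frac\lambda4Q\le|\zeta_r|^*_s|y_r|_s+C|y_r|_s^2\le CD|y_r|_s .
\]
Hence $D^2\le C(\Delta^2+|y_r|_s^2+Q)\le C\delta^{-2}D|y_r|_s$. With \eqref{e:stab}, we conclude that
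\begin{equation}\label{e:nocoll}
|\tilde U_r-U_r|\le C_3\delta^{-2}\beta_r|\tilde Z_r-Z_r|_s .
\end{equation}

\medskip\noindent{\it Step 4. The feedback.}
For each component $i$, define
\begin{align*}
u^0_i(r,x)&:=\inf_{z\text{ decided}}\big(U_{r,i}+C_3\delta^{-2}\beta_r|x-Z_r|_s\big),\\
u^+_i(r,x)&:=\min_{a\in S}\big(\alpha^a_{r,i}+C_2\beta_r|x-z^a_r|_s\big),\\
u^-_i(r,x)&:=\max_{a\in S}\big(\alpha^a_{r,i}-C_2\beta_r|x-z^a_r|_s\big),
\end{align*}
and $\tilde u_i:=\max\{u_i^-,\min\{u^0_i,u^+_i\}\}$. These functions are Borel. By \eqref{e:nocoll} and \eqref{e:cone}, $\tilde u(r,Z_r)=U_r$ for every decided point. Thus \eqref{e:lip} holds, and the trajectories of $\tilde u$ from decided points are the extremals of Step 2. Applied to regular trajectories, \eqref{e:cone} also gives $u_i^-\le u_i^+$. Therefore
\begin{equation}\label{e:all}
|\tilde u(r,x)-\alpha^a_r|\le C\beta_r|x-z^a_r|_s\qquad\text{for all }x\in\R^d,\ a\in S,
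\end{equation}
with a constant independent of $\delta$.

\medskip\noindent{\it Step 5. The cost.}
Let $\mathcal I(z)$ be the integrand on the left of \eqref{e:step}, and $\rho:=\rho_s(z)$. For an arbitrary $z$, choose $a$ with $|z-z^a_s|_s=\rho$. By \eqref{e:all} and Gronwall's lemma, $|Z_r-z^a_r|_s\le C\rho$ and $\int_s^t|\tilde u(r,Z_r)-\alpha^a_r|^2\de r\le C\rho^2$. Then \eqref{e:E}, \eqref{e:EPi} and Lemma \ref{l:reg} give
\begin{equation}\label{e:I1}
\mathcal I(z)\le\A_s^t(Z,\tilde u)+\Psi^a(t,Z_t)-v(s,z)\le C\rho^2 .
\end{equation}

Now let $z$ be decided with target $a$, and put $y:=Z_t-z^a_t$. By \eqref{e:cone}, $|y|_s\le4\rho$. Compare $Z$ with the trajectory $\tilde z_r:=z^a_r+y$, which has control $\alpha^a$ and the same final point. Let $Q:=\int_s^t|\alpha^a-U|^2$. Using \eqref{e:E} around $Z$, \eqref{e:short} and \eqref{e:grad}, we get for small $\kappa$
\[
\A_s^t(\tilde z,\alpha^a)-\A_s^t(Z,U)\ge P_s\cdot(\tilde z_s-z)+\Big(\frac\lambda4-C\kappa\Big)Q\ge\Psi^a_\xi(\tilde z_s)-\Psi^a_\xi(z).
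\]
On the other hand, \eqref{e:E} around $z^a$ and \eqref{e:EPi} give
\[
\A_s^t(\tilde z,\alpha^a)\le\Pi^a(s,\tilde z_s)-\Pi^a(t,Z_t)+C(t-s)\rho^2 .
\]
Since $|y|_t\le|y|_s$, we also have $\Psi^a_\xi(\tilde z_s)\ge\Pi^a(s,\tilde z_s)+\Lambda|y|_t^2-C\delta\rho^2$. These three inequalities imply
\[
\A_s^t(Z,U)+\Psi^a(t,Z_t)\le\Psi^a_\xi(z)+C(\delta+t-s)\rho^2 .
\]
Finally, let $\tilde a$ attain the minimum in $\Psi(s,z)$. Then $|Y_{\tilde a}|\le2\rho$, so $\Psi^a_\xi(z)\le\Psi^{\tilde a}_\xi(z)\le\Psi(s,z)+C\delta\rho^2$. Hence
\begin{equation}\label{e:I2}
\mathcal I(z)\le C(\delta+t-s)\rho^2\qquad\text{for decided }z .
\end{equation}
Estimate \eqref{e:step} follows from \eqref{e:I1}, \eqref{e:I2}, \eqref{e:xi} and \eqref{e:Psi}.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}
\mbox{}

\medskip\noindent{\it Step 1. Iteration.}
Choose $0=t_0<\dots<t_N=T$ so that $\int_{t_n}^{t_{n+1}}\beta^2=\kappa$, except that the last integral may be smaller. By \eqref{e:beta}, $N\le C\log(1/\eta)$. Given $\delta_n\in(0,\frac14]$, apply Lemma \ref{l:step} successively on $[t_n,t_{n+1}]$, with $\delta=\delta_n$ and with $\nu$ the image of $\mu_0$ under the flow built so far. This defines a feedback $\tilde u$ on $[0,T]$, its flow $Z$ and a plan $\pi$. Let
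\[
E_n:=\int\big[\A_0^{t_n}(Z,\tilde u)+\Psi(t_n,Z_{t_n})-v(0,x)\big]\de\mu_0(x),\qquad \mathfrak m:=\mu_0(\R^d\setminus S).
\]
Dynamic programming gives $E_n\ge\int(\Psi-v)(t_n,Z_{t_n})\de\mu_0$. Thus \eqref{e:step} implies
\[
E_{n+1}\le\big(1+C(\delta_n+t_{n+1}-t_n)\big)E_n .
\]
Since $\rho_0^2=\operatorname{dist}(\cdot,S)^2/\eta$, we have $E_0\le C\eta\mathfrak m$ by \eqref{e:Psi} and \eqref{e:S}. As $\Psi(T,\cdot)\ge\gamma$, it follows that
\begin{equation}\label{e:R}
\mathcal R:=\int\big(\Cc(x,\alpha)-v(0,x)\big)\de\pi\le E_N\le C\eta\,\mathfrak m\exp\Big(C\sum_n\delta_n\Big).
\end{equation}
The plans $\pi$ and $\hat\pi$ coincide over $S$, where both select the unique optimal control. Lemma \ref{l:lin}$(b)$--$(c)$ then gives $N(\pi)\le C(\mathfrak m+\mathcal R)$, and Lemma \ref{l:lin}$(a)$ gives
\begin{equation}\label{e:final}
J(\pi)-J(\hat\pi)\le\mathcal R+C(\mathfrak m+\mathcal R)^2 .
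\end{equation}

Suppose that $\sum_n\delta_n\le1$. By \eqref{e:S} and absolute continuity, $\mathfrak m\to0$ as $\eta\to0$. The feedback \eqref{e:frame} has cost $J(\pi)$ and $[u]_\infty<\infty$. Hence $V=J(\hat\pi)$ and $\G_q(L)\to0$.

From now on the density is bounded, so that $\mathfrak m\le C\eta$. We have obtained a feedback $u$ with
\begin{equation}\label{e:eta2}
J(\mu,u)-V\le C\eta^2\qquad\text{whenever }\sum_n\delta_n\le1 .
\end{equation}
It remains to estimate $[u]_q$ from \eqref{e:lip}, and to choose $\eta$ so that $[u]_q\le L$. Bounded values of $L$ are covered by the control $u=0$.

\medskip\noindent{\it Step 2. Proof of $(ii)$.}
Take $\delta_n=1/(4N)$. Using $|M_t^{-1/2}|\le\eta^{-1/2}$ and interpolating between the two bounds in \eqref{e:beta}, we get for $q\ge2$
\[
[u]_q\le C\big(\log(1/\eta)\big)^{2+1/q}\eta^{-1/q^*}.
\]
Since $2q^*(2+1/q)\le10$, the claim follows from \eqref{e:eta2}.

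\medskip\noindent{\it Step 3. Bounds on the Gramian.}
If $B(t)$ is always onto, then $M_t\ge c(t+\eta)I$, and so
\begin{equation}\label{e:b2}
\beta_t^2\le C/(t+\eta).
\end{equation}
The same estimate holds when $A,B$ are analytic. Indeed, consider the finite-dimensional space of analytic functions $s\mapsto B_s'\zeta$, $\zeta\in\R^d$. Filtering it by the order of vanishing at $0$, we find a basis $\phi_i(s)=s^{j_i}(e_i+O(s))$ such that the functions $s^{j_i}e_i$ are linearly independent. The rescaled functions $\sigma\mapsto t^{-j_i}\phi_i(t\sigma)$ depend continuously on $t\in[0,T]$ in $C([0,1])$, and are linearly independent for each $t$. By compactness, on their span the supremum norm, the $L^2$ norm and the norm of the coefficients are equivalent, uniformly in $t$. This gives $t|B_t'\zeta|^2\le C\zeta'\Gamma_t\zeta$, and \eqref{e:b2} follows.

If $A,B$ are constant with Kalman index $k$, then $\zeta\mapsto B_\cdot'\zeta$ is injective and all $j_i\le k$. The same equivalence of norms gives $\Gamma_t\ge ct^{2k+1}I$.

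\medskip\noindent{\it Step 4. Proof of $(i)$ and $(iv)$.}
Fix $\tau\in[0,T]$, let $n_*$ be the index of an interval containing $\tau$, and take $\delta_n=\frac14(1+|n-n_*|)^{-2}$. Then $\sum_n\delta_n\le1$. For $t\in[t_n,t_{n+1}]$ we have $|n-n_*|\le1+\kappa^{-1}|\int_\tau^t\beta^2|$. So \eqref{e:lip} and \eqref{e:b2} give
\begin{equation}\label{e:prof}
\Lip(u(t,\cdot))\le C(1+|\log\sigma|)^4(t+\eta)^{-1/2}|M_t^{-1/2}|,\qquad\sigma:=\frac{t+\eta}{\tau+\eta}.
\end{equation}
For $(i)$ take $\tau=0$, so that $\sigma\ge1$. The right-hand side of \eqref{e:prof} is at most $C\eta^{-1}(1+\log\sigma)^4\sigma^{-1/2}$. If $B(t)$ is always onto, $\sigma^{-1/2}$ can be replaced by $\sigma^{-1}$. In the two stated ranges of $q$ we obtain $[u]_q\le C\eta^{-1/q^*}$, and \eqref{e:eta2} proves $(i)$.

For $(iv)$ take $\tau=\eta^{1/(2k+1)}$. The right-hand side of \eqref{e:prof} is now at most
\[
C\tau^{-k-1}(1+|\log\sigma|)^4\sigma^{-1/2}(1+\sigma)^{-k-1/2}.
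\]
This is integrable in $\sigma\in(0,\infty)$ because $k\ge1$. So $[u]_1\le C\tau^{-k}$, while $\eta^2=\tau^{4k+2}$.

\medskip\noindent{\it Step 5. Proof of $(iii)$.}
Take all $\delta_n$ equal to a constant independent of $\eta$, so small that the exponential in \eqref{e:R} is at most $1/\eta$. Then \eqref{e:final} gives $J(\mu,u)-V\le C\eta$, and
\[
[u]_1\le C\int_0^T\frac{\mathrm dt}{t+\eta}\le C\log(1/\eta).
\]
This completes the proof. \hfill$\blacksquare$

\section{Lower bounds}\label{s:low}

\subsection{Proof of Theorem \ref{t:low}}
Let $(\mu,u)$ be admissible, with $u\in\mathcal U$. The agent starting from $x$ has position $\Phi_tZ_t(x)$ and control $U_t(x)=u(t,\Phi_tZ_t(x))$. We work with the unmodified $\ell$. Since there is no interaction,
\[
\mathcal R:=J(\mu,u)-V=\int\mathfrak r\de\mu_0,\qquad \mathfrak r(x):=\Cc(x,U(x))-v(0,x)\ge0 .
\]

\medskip\noindent{\it Step 1. Tearing.}
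We claim that, for all small $\tau$, the inequality $\mathcal R\le\tau^2$ implies
\begin{equation}\label{e:claim}
\Lip(u(t,\cdot))\ge c/\tau\quad\text{on a subset of $[\tau/2,\tau]$ of measure at least }\tau/4 .
\end{equation}
Take $\eta=K_1\tau$, with $K_1$ a large constant. For $a\in S$ let $w:=U(a)-\alpha^a$ and $y:=Z(a)-z^a$. Then $|y_t|^2\le C\tau\int_0^\tau|w|^2$ for $t\le\tau$. By dynamic programming, \eqref{e:E}, \eqref{e:EPi} and Lemma \ref{l:reg},
\[
\mathfrak r(a)\ge\mathcal E-C_1|y_\tau|_\tau^2\ge\Big(\frac\lambda4-C\tau^2-\frac C{K_1}\Big)\int_0^\tau|w|^2\ge\frac\lambda8\int_0^\tau|w|^2 .
\]
Hence $\int_{S\cap O}\int_0^\tau|w|^2\de t\de a\le C\tau^2$. For at least half of the times $t\in[\tau/2,\tau]$ we thus have $\int_{S\cap O}|w_t|^2\de a\le C\tau$. Fix such a time. By \eqref{e:S} and Chebyshev's inequality, every $a\in O$ outside a set of measure $C\tau$ satisfies
\[
a\in S,\qquad\int_0^\tau|w|^2\le\tau,\qquad|w_t|\le c_0/8 .
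\]
Optimal controls from $\D_R$ are equicontinuous in time. For small $\tau$, these points therefore satisfy $|U_t(a)-\hat u_0(a)|\le c_0/4$ and $|Z_t(a)-a|\le C\tau$.

Now use Definition \ref{d:tear} with $h=K_2\tau$ and $K_2$ large. It provides two such points, $a$ and $a+he$, whose controls at time $t$ differ by at least $c_0/2$. Their positions differ by at most $C\tau$, which proves \eqref{e:claim}.

By \eqref{e:claim}, $[u]_q\ge c\tau^{-1/q^*}$ whenever $\mathcal R\le\tau^2$ and $\tau$ is small. For $q>1$ this gives $\G_q(L)\ge cL^{-2q^*}$. Summing \eqref{e:claim} over the small dyadic $\tau\ge\sqrt{\mathcal R}$ gives $[u]_1\ge c\log(1/\mathcal R)-C$, that is, $\G_1(L)\ge ce^{-CL}$.

\medskip\noindent{\it Step 2. An explicit family.}
Let $e$ be a unit vector such that $n_t:=B_t'e$ is not identically zero, and let $\sigma:=\|n\|^2$. Choose a smooth even function $\psi$, zero near $0$, such that $\psi(s)\ge-|s|$, with equality for $|s|\ge\sigma$. Take
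\[
f=\tfrac12|u|^2,\qquad g(x)=\psi(e\cdot\Phi_T^{-1}x),\qquad \mu_0\text{ uniform on }\D_1 .
\]
With $s:=e\cdot x$ we have
\[
\Cc(x,\alpha)\ge\min_\pm\Big(\tfrac12\|\alpha\mp n\|^2\mp s\Big)-\frac\sigma2,
\]
with equality for $\alpha=\sgn(s)n$. Thus $v(0,x)=-|s|-\sigma/2$, and
\begin{equation}\label{e:r}
\mathfrak r(x)\ge\min\big\{\tfrac12\|w\|^2,\,2|s|\big\},\qquad w:=U(x)-\sgn(s)n .
\end{equation}
If $B(0)\ne0$, choose $e$ with $n_0\ne0$. Then $\hat u_0(x)=\sgn(e\cdot x)n_0$ tears $\mu_0$, and $(i)$ is proved.

\medskip\noindent{\it Step 3. Proof of $(ii)$.}
In Step 2, take $e$ orthogonal to the ranges of $B,\dots,A^{k-1}B$. Then $ct^k\le|n_t|\le Ct^k$ near $t=0$. Let $\tau$ be small and $h:=\tau^{2k+1}$. Suppose that $\mathcal R\le\theta\tau^{6k+2}$, where $\theta$ is a small constant, and set
\[
E:=\{x\in\D_1:\ |s|\ge h,\ \mathfrak r(x)\le\tau^{4k+1}\}.
\]
Then $\mu_0(\{|s|\ge h\}\setminus E)\le\theta h$. On $E$, \eqref{e:r} gives $\|w\|^2\le2\mathfrak r$, and therefore
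\begin{equation}\label{e:pos}
|Z_t(x)-x-\sgn(s)\Gamma_te|\le Ch\qquad\text{for }t\le\tau .
\end{equation}
For at least half of the times $t\in[\tau/2,\tau]$ we have $\int_E|w_t|^2\de\mu_0\le8\theta\tau^{6k+1}$. At such a time, the set $E_t:=\{x\in E:|w_t|\le|n_t|/2\}$ satisfies $\mu_0(E\setminus E_t)\le C\theta h$.

Let $x$ range over the slab $\{|x|\le\frac12,\ h\le s\le2h\}$, whose mass is at least $ch$. Put $\tilde x:=x+2\Gamma_te-K_3he$. Since $e\cdot\Gamma_te\le Ch$, a large constant $K_3$ ensures $e\cdot\tilde x\le-h$, and $\tilde x\in\D_1$ for small $\tau$. If $\theta$ is small, both $x$ and $\tilde x$ belong to $E_t$ for some $x$. By \eqref{e:pos}, this pair satisfies
\[
|Z_t(x)-Z_t(\tilde x)|\le Ch,\qquad |U_t(x)-U_t(\tilde x)|\ge|n_t|\ge c\tau^k .
\]
So $\Lip(u(t,\cdot))\ge c\tau^{-k-1}$, and $[u]_1\ge c\tau^{-k}$. Choosing $\tau$ as a small multiple of $L^{-1/k}$, we see that $[u]_1\le L$ forces $\mathcal R\ge cL^{-6-2/k}$. \hfill$\blacksquare$

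\subsection{Proof of Proposition \ref{p:visc}}
Let $T=1$, and let $\mu_0$ be uniform on $[-\sqrt3,\sqrt3]^2$. Fix an integer $j\ge2$ with $2j/(2j-1)\le\varsigma$. Choose $\varphi\in C_c^\infty(0,\infty)$ so that
\[
E_0(r):=\tfrac12(r-1)^2+\varphi(r^2),\qquad r\ge0,
\]
equals $(r-1)^{2j}$ near $r=1$ and is positive for $r\ne1$. With $\psi$ as above and $\sigma=1$, set
\[
g(x,\mu):=\psi(x_1)+\varphi\Big(\int y_2^2\de\mu(y)\Big).
\]
The cost is the sum of two parts, one for each coordinate. In $\Pp$, Minkowski's inequality shows that reaching $\int x_2^2\de\mu_T=r^2$ takes energy at least $\frac12(r-1)^2$. So the second part is non-negative, and it vanishes for $u_2=0$. Theorem \ref{t:main}$(i)$, applied to the first coordinate, gives $\G_\infty(L)\le CL^{-2}$.

In $(\mathcal P_\e)$, completion of squares and the Hopf--Cole formula show that the first part is minimized only by the Lipschitz feedback
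\[
\hat u^\e_1(t,x_1)=2\e\,\partial_{x_1}\log\int_\R\exp\Big(-\frac1{2\e}\Big[\frac{(x_1-y)^2}{2(1-t)}+\psi(y)\Big]\Big)\de y .
\]
Its derivative in $x_1$ is $\frac{\operatorname{Var}}{2\e(1-t)^2}-\frac1{1-t}$, where $\operatorname{Var}$ is the variance of the normalized integrand. For $x_1=0$ and $t\le\frac14$, the square bracket is even, non-negative near $y=0$, and at most $-\frac13$ at $y=\pm1$. Hence $\operatorname{Var}\ge c$ for small $\e$, and $[\hat u^\e]_\infty\ge c/\e$.

For the second part and $r>0$, consider the feedback
\[
u_2(t,x_2)=-\frac{(1-r)\,x_2}{1-(1-r)t}.
\]
It is the unique optimal control for the viscous linear-quadratic problem with final cost $\frac{1-r}{2r}x_2^2$, whose value is $\frac12(1-r)-\e\log r$. It produces the second moment $\varrho^2:=r^2+2\e r$, with energy $\frac12(r-1)^2+\e(r-1-\log r)$. It is therefore the only control of least energy among those that produce this moment. All positive moments arise in this way, and the moment zero requires infinite energy. So the optimal $\hat u^\e_2$ are these feedbacks, with $r=r_\e$ a minimum point on $(0,\infty)$ of the coercive function
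\[
\tfrac12(r-1)^2+\e(r-1-\log r)+\varphi(\varrho^2)=E_0(\varrho)+(\varrho-r-\e)-\e\log r .
\]
In the deterministic dynamics, the same feedback costs $E_0(r_\e)$. Thus $J(\mu,\hat u^\e)-V\ge E_0(r_\e)$.

If $r_\e$ lies outside a small fixed neighborhood of $1$, then $E_0(r_\e)\ge c$. In that neighborhood $\varrho-r-\e=O(\e^2)$ in $C^1$, so a critical point satisfies
\[
2j(\varrho-1)^{2j-1}=\e/r+O(\e^2).
\]
This gives $r_\e-1\ge c\e^{1/(2j-1)}$. In both cases, $E_0(r_\e)\ge c\e^{\varsigma}\ge c[\hat u^\e]_\infty^{-\varsigma}$. \hfill$\blacksquare$

\section{Conclusions and future perspectives}\label{s:concl}
Beyond the convex and coercive regimes, a Lipschitz bound on the feedback has a price, and we have found its order. Under (H), with constant or analytic matrices and a bounded, compactly supported initial density, the price is $O(L^{-2})$. Without interaction, this order is attained whenever the optimal control tears the population. Vanishing viscosity recovers the exact optimum in the linear-quadratic case, but Proposition \ref{p:visc} shows that it need not give the best compromise between regularity and cost.

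Three questions remain open. The first is the exact exponent of $\G_1$ for underactuated controllable systems, which we have placed between $4+2/k$ and $6+2/k$. The second is whether a logarithmic factor is needed in Theorem \ref{t:main}$(ii)$. The third is the extension to constrained controls and to nonlinear forces outside the range of $B$. In the latter case the Gramian would depend on the trajectory.

\end{document}
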